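# The Onset of Overfitting in Multi-Pass Stochastic Gradient Descent: An Analysis over Sampling Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

One pass of stochastic gradient descent (SGD) over $n$ examples learns any convex Lipschitz problem at the optimal rate, yet two passes can leave constant excess risk. Vansover-Hager, Koren and Livni asked how fast this overfitting develops during the second pass. We determine the worst-case risk of the second-pass iterates up to constant factors. With step size $n^{-1/2}$, it becomes constant after only $\sqrt n$ repeated examples. Under a single shuffle it stays there. Under reshuffling it falls to $n^{-1/8}$ after $n^{3/4}$ steps, then rises again. We also show that sampling with replacement has a sharp overfitting threshold at $\frac12 n\ln n$ steps, and we quantify how far a sampling distribution must diverge from uniform to escape it. The analysis treats the sampled indices as hyperparameters, and combines stability with changes of the sampling distribution.

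## 1 Introduction

SGD is usually run for several passes, but its classical guarantee covers only one. For convex Lipschitz losses, $n$ steps of size $\eta=n^{-1/2}$ on distinct examples give the optimal excess risk, $O(n^{-1/2})$ [13]. For $T>n$ steps, stability gives $O(1/(\eta T)+\eta T/n)$ when the loss is smooth [8]. Without smoothness there is an additional term, $\eta\sqrt T$ [4], which is vacuous at the standard step size. Vansover-Hager et al. [16] proved that this term is necessary after two complete passes, and after $2n\log n$ steps of sampling with replacement. They left open the precise rate at which overfitting develops during the second pass. A similar gap separates their with-replacement result from the optimal bound of Koren et al. [9] at $T=n$.

In this paper, we address both gaps. Like London [11], we regard SGD as a deterministic algorithm whose hyperparameters are the sampled indices. He verifies stability, in both data and hyperparameters, under one convenient distribution, and reaches other distributions by change of measure. Nonsmooth SGD is not stable enough for his bounds. We verify both kinds of stability for a proximal *shadow* of SGD. We then transfer risk bounds by changing which examples the shadow uses. This yields tight second-pass rates, which differ between single shuffle and reshuffling. It also shows that, under sampling with replacement, the cost of data reuse grows like $\eta e^{T/n}$.

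Our with-replacement lower bound extends to every sampling distribution near the uniform one, including those that depend on the data. Conversely, we give a sampler that removes the $\eta\sqrt T$ term and attains the optimal rate for any number of epochs. Its trade-off between risk and divergence is optimal up to a polynomial in the number of epochs.

## 2 Preliminaries

A *problem* consists of a closed convex set $\mathcal H\subset\mathbb R^d$, an initial point $h_0\in\mathcal H$ with $\|h-h_0\|\le1$ for all $h\in\mathcal H$, a distribution $\mathbb D$ on examples $z\in\mathcal Z$, and a loss $L:\mathbb R^d\times\mathcal Z\to\mathbb R$ that is convex and $1$-Lipschitz in its first argument. Given $S=(z_1,\dots,z_n)\sim\mathbb D^n$, with $n\ge2$, define the risk, empirical risk and excess risk by
$$R(h)=\mathbb E_{z\sim\mathbb D}L(h,z),\qquad \hat R(h)=\frac1n\sum_{i=1}^nL(h,z_i),\qquad \mathcal E(h)=R(h)-\min_{\mathcal H}R .$$

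For hyperparameters $\theta=(i_1,\dots,i_T)\in[n]^T$, write $L_t=L(\cdot,z_{i_t})$. SGD with step size $\eta\in(0,1]$ computes
$$h_t=\Pi_{\mathcal H}(h_{t-1}-\eta g_t),\qquad g_t\in\partial L_t(h_{t-1}),$$
where $g_t$ is a fixed measurable function of $(h_{t-1},z_{i_t})$. Let $\bar h=\frac1T\sum_{t=1}^Th_t$, and let $K=T/n$ be the number of epochs. Let $N_t$ count the occurrences of $i_t$ before step $t$. Step $t$ is *fresh* if $N_t=0$.

We consider three standard distributions on $\theta$. *Single shuffle* repeats one uniformly random permutation. *Reshuffling* draws an independent permutation for each pass. *Sampling with replacement* is the uniform distribution, $\mathbb P$, on $[n]^T$.

"Worst case" means the supremum over all problems, in all dimensions. Every bound below holds for any choice of subgradients. Hidden constants are universal unless subscripted.

### 2.1 Relationship to PAC-Bayes

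As in [11], we call $\mathbb P$ the *prior*, and call any distribution $\mathbb Q$ on $[n]^T$ a *posterior*. A posterior may depend on $S$. London uses the Donsker–Varadhan inequality [7],
$$\mathbb E_{\mathbb Q}[\varphi]\le D_{\rm KL}(\mathbb Q\|\mathbb P)+\ln\mathbb E_{\mathbb P}[e^{\varphi}],\tag{1}$$
to show that nearby posteriors inherit the prior's generalization. We use it to show that they also inherit its overfitting.

Our upper bounds use changes of measure that remove examples. For sampling with replacement, we view $\mathbb P$ as the prior on $n+1$ examples, conditioned to avoid one of them. For the second pass, we compare a chain of empirical measures, each omitting a block of recently seen examples.

## 3 Algorithmic Stability

This section defines the shadow and relates it to SGD. Proofs are in Appendix A.

### 3.1 Definitions

**Definition 1 (Stability at an Index).** Fix $\theta$. A point $x=x(S,\theta)$ is *$\beta$-stable at $i$* if replacing $z_i$ moves it by at most $\beta$.

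Exchanging $z_i$ with an independent copy, as in [5], shows that such a point satisfies
$$\big|\mathbb E_S[L(x,z_i)-R(x)]\big|\le\beta.\tag{2}$$

For convex $\Phi$, let $\operatorname{prox}_{\gamma\Phi}(x)=\arg\min_{y\in\mathcal H}\{\Phi(y)+\|y-x\|^2/(2\gamma)\}$.

**Definition 2 (Shadow).** The *shadow* with skip set $J\subseteq[T]$ starts at $u_0=h_0$. It sets $u_t=u_{t-1}$ if $t\in J$, and $u_t=\operatorname{prox}_{\eta L_t}(u_{t-1})$ otherwise.

### 3.2 Stability of the Shadow

Proximal steps are nonexpansive, so the argument of Hardt et al. [8] applies to them without smoothness.

**Proposition 1.** *Two shadows with the same start and skip set, run on example sequences that differ in $k$ positions, remain within distance $2\eta k$.*

This covers changes to both the data and the hyperparameters. We next compare the shadow with SGD.

**Proposition 2.** *For every $S$, $\theta$, $J$, $t$ and common starting point in $\mathcal H$,*
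$$\|h_t-u_t\|^2+2\eta\sum_{j\in J,\,j\le t}\big(L_j(h_{j-1})-L_j(u_{j-1})\big)\le4\eta^2t.\tag{3}$$
*If $\theta$ is fixed, both runs start at $h_0$, and $J$ is a fixed set of fresh steps, then*
$$\sum_{t\in J}\mathbb E\big[R(h_{t-1})-R(u_{t-1})\big]\le2\eta T,\tag{4}$$
$$\sum_{t\notin J}\mathbb E\,\mathcal E(u_{t-1})\le\frac1{2\eta}+\frac{\eta T}2+2\eta\sum_{t=1}^TN_t.\tag{5}$$

With $J=\emptyset$, inequality (3) is essentially the estimate of Bassily et al. [4]. Skipping lets us spread the budget $4\eta^2T$ over many risk differences, which avoids taking its square root.

Lastly, SGD stays near a noiseless trajectory. Amir et al. [3] use a comparison like (a) for full-batch descent, and (b) relies on the swapping argument of Nagaraj et al. [12]. Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

**Proposition 3.** *Let $v_t=\operatorname{prox}_{\eta\Phi}(v_{t-1})$ start at the same fixed point as SGD. Then $\|h_t-v_t\|_{L^2}\le5\eta\sqrt t$ in each of the following cases.*

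*(a) $\Phi=R$, and $\theta$ is independent of $S$ and uses each index at most twice.*

*(b) $\Phi=\hat R$, the dataset is fixed, and $t\le n$ indices are drawn uniformly without replacement.*

## 4 Risk Bounds

We now state the main results. Proofs are in Appendix B.

### 4.1 The Second Pass

**Theorem 1.** *Let $\eta\le n^{-1/2}$ and $\ln n\le s\le n$. The worst-case value of $\mathbb E\,\mathcal E(h_{n+s})$ is*
$$\Theta\Big(\min\Big\{1,\frac1{\eta n}\Big\}+\eta\,\rho(s)\Big).$$
*For single shuffle, $\rho(s)=\min\{s,\sqrt n\}$. For reshuffling,*
$$\rho(s)=\begin{cases}s,& s\le n^{1/2},\\ n^{3/4}/\sqrt s,& n^{1/2}\le s\le n^{3/4},\\ \sqrt s,& n^{3/4}\le s\le n.\end{cases}$$

For $s<\ln n$, the usual one-pass bound for the last iterate, $O(1/(\eta n)+\eta\ln n)$, continues to hold.

Theorem 1 answers the question of [16] for individual iterates. Stopping their construction after $s$ steps would suggest a rate of $\eta\sqrt s$. The true onset is linear, which is the fastest that Lipschitzness permits. At $\eta=n^{-1/2}$, the worst-case excess risk has the following orders.

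| Steps into the second pass | $\ln n$ | $n^{1/2}$ | $n^{3/4}$ | $n$ |
|---|---|---|---|---|
| Single shuffle | $n^{-1/2}\ln n$ | $1$ | $1$ | $1$ |
| Reshuffling | $n^{-1/2}\ln n$ | $1$ | $n^{-1/8}$ | $1$ |

The worst problem depends on $s$, but the recovery under reshuffling is a guarantee for every problem.

The intuition is as follows. The first pass can end with large loss on its early examples [9]. Revisiting them then drives the iterate in a direction that harms unseen data. Under reshuffling, examples from the end of the first pass soon reappear. These behave almost like fresh data, and they undo much of the damage.

### 4.2 Sampling with Replacement

**Theorem 2.** *For every problem, sampling with replacement satisfies*
$$\mathbb E\,\mathcal E(\bar h)\le\frac1{\eta T}+6\eta e^{K}.$$

The closest earlier result is that of Koren et al. [9], who separate fresh and repeated draws when $T=n$. Their argument can be continued past $n$ steps, but it multiplies the entire error by $e^K$, including an $n^{-1/2}$ term. In Theorem 2, only $\eta$ is multiplied. The next theorem shows that this exponential growth is necessary, and that it persists for all nearby posteriors.

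**Theorem 3.** *Let $256\le\tau\le T$ be an integer, let $\kappa\ge0$, and set $M=\min\{\tau,\ 3\kappa+3ne^{(2\tau-T)/n}\}$. There is a problem such that, for every dataset, every posterior with $D_{\rm KL}(\mathbb Q\|\mathbb P)\le\kappa$ satisfies*
$$\mathbb E_{\theta\sim\mathbb Q}\,\mathcal E(\bar h)=\Omega\Big(\frac\tau T\min\Big\{1,\ \eta\sqrt\tau,\ \frac{\eta\tau}M\Big\}\Big).$$

**Corollary 1.** *Let $W$ be the worst-case value of $\mathbb E\,\mathcal E(\bar h)$ under sampling with replacement, and let $n\ge256$.*

*(a) If $1\le K\le\frac12\ln n$, then $\Omega(X/K)\le W\le6X$, where $X=\min\{1,\ 1/(\eta T)+\eta e^K\}$.*

*(b) If $K\ge(\frac12+\epsilon)\ln n$ for a fixed $\epsilon\in(0,\frac12]$, and $n$ is large enough, then $W=\Omega_\epsilon(\min\{1,\eta\sqrt T\})$.*

Thus, with $\eta=n^{-1/2}$ and $K=a\ln n$, the worst-case excess risk is $n^{a-1/2+o(1)}$ for $a<\frac12$, and constant for $a>\frac12$. At the threshold, about $\sqrt n$ examples have never been drawn. Overfitting therefore does not require the complete coverage of the dataset used in [16].

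## 5 Reserve Sampling for Stochastic Gradient Descent

Uniform sampling eventually overfits because fresh steps become rare. A posterior can prevent this by holding some examples back and releasing them steadily.

**Algorithm 1 (Reserve Sampling SGD).** The inputs are $T\ge n$ and an integer $1\le m\le n/2$.

1. Put indices $1,\dots,m$ in the *reserve* and all others in the *pool*. Set $q=\lceil T/m\rceil$.
2. For $t=1,\dots,T$:
   - If $q$ divides $t$, draw $i_t$ uniformly from the reserve and move it to the pool.
   - Otherwise, draw $i_t$ uniformly from the pool.
   - Perform the SGD update with $z_{i_t}$.
3. Return $\bar h$.

Proofs for this section are in Appendix C.

**Theorem 4.** *For every problem, Algorithm 1 and its posterior $\mathbb Q$ satisfy*
$$\mathbb E\,\mathcal E(\bar h)\le\frac1{\eta T}+\frac{11\eta T}m,\qquad D_{\rm KL}(\mathbb Q\|\mathbb P)\le m\ln\frac{en}m+2mK.$$

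With $m=\lfloor n/2\rfloor$, this matches the order of the bound for smooth losses. Choosing $\eta=1/(6K\sqrt n)$ gives excess risk at most $12/\sqrt n$ for every $K\ge1$. Data echoing [1] also mixes reuse with fresh data, but it repeats one batch at a time, and its analysis assumes smoothness.

### 5.1 Divergence Analysis

Let $W^\star(\kappa)$ be the infimum of the worst-case value of $\mathbb E\,\mathcal E(\bar h)$ over all samplers whose posterior has $D_{\rm KL}(\mathbb Q\|\mathbb P)\le\kappa$ on every dataset. Interpret $n/0$ as $\infty$.

**Theorem 5.** *For $T\ge n\ge256$,*
$$\Omega(X_\kappa/K)\le W^\star(\kappa)\le O(K^2X_\kappa),\qquad X_\kappa=\min\Big\{1,\ \frac1{\eta T}+\eta\min\Big\{e^K,\ \sqrt n,\ 1+\frac n\kappa\Big\}\Big\}.$$
*The upper bound is attained by uniform sampling or by Algorithm 1.*

Suppose $\eta=n^{-1/2}$ and $\frac12\ln n\le K\le\operatorname{polylog}(n)$. Up to logarithmic factors, a divergence of $\sqrt n$ is then necessary and sufficient for vanishing excess risk, and a divergence of $n$ is necessary and sufficient for the optimal rate. Letting the sampler inspect the data does not improve these exponents.

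## 6 Conclusions and Future Work

We determined the rate at which SGD overfits during its second pass, located the threshold for sampling with replacement, and measured the divergence needed to avoid that threshold. Some refinements remain. By convexity, Theorem 1 bounds averages of iterates from above, but we do not claim matching lower bounds for them. Corollary 1(a) leaves a factor of $K\le\frac12\ln n$, and Theorem 5 leaves a factor of $K^3$. Our lower bounds also use very high dimension, whereas those of [16] need only $d=O(n)$.

## A Proofs from Section 3

Call $g$ a *slope* of $\Phi$ at $y\in\mathcal H$ if $\Phi(w)\ge\Phi(y)+\langle g,w-y\rangle$ for all $w\in\mathcal H$. By first-order optimality, $y=\operatorname{prox}_{\gamma\Phi}(x)$ if and only if $(x-y)/\gamma$ is a slope at $y$.

**Lemma 1.** *Let $\Phi,\Phi'$ be convex and $\Psi=\Phi'-\Phi$. If $y=\operatorname{prox}_{\gamma\Phi}(x)$ and $y'=\operatorname{prox}_{\gamma\Phi'}(x')$, then*
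$$\|y'-y\|^2+\gamma\big(\Psi(y')-\Psi(y)\big)\le\langle x'-x,y'-y\rangle.\tag{6}$$
*Consequently:*

*(a) $\|y'-y\|\le\|x'-x\|+\gamma\operatorname{Lip}(\Psi)$;*

*(b) $\Psi(y')-\Psi(y)\le\|x'-x\|^2/(4\gamma)$;*

*(c) if $g$ is a slope of $\Phi$ at $v$, then $\|x-y\|\le\|x-v\|+\gamma\|g\|$.*

*Proof.* Adding the slope inequalities at $y$ and $y'$ gives (6). Parts (a) and (b) follow by Cauchy–Schwarz. When $\Psi=0$, (6) shows that both $\operatorname{prox}_{\gamma\Phi}$ and $\mathrm{Id}-\operatorname{prox}_{\gamma\Phi}$ are nonexpansive. Since $v=\operatorname{prox}_{\gamma\Phi}(v+\gamma g)$, the first fact gives $\|v-\operatorname{prox}_{\gamma\Phi}(v)\|\le\gamma\|g\|$. The second then gives (c). ∎

Let $\Phi$ be convex and $1$-Lipschitz. A projected subgradient step or a proximal step on $\Phi$, of size $\eta$, takes $x\in\mathcal H$ to a point $x^+$ with $\|x^+-x\|\le\eta$ and
$$\|x^+-w\|^2\le\|x-w\|^2-2\eta\big(\Phi(x)-\Phi(w)\big)+\eta^2\qquad(w\in\mathcal H).\tag{7}$$
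This is standard for subgradient steps. For proximal steps, the slope inequality gives
$$\|x^+-w\|^2\le\|x-w\|^2-2\eta\big(\Phi(x^+)-\Phi(w)\big)-\|x^+-x\|^2,\tag{8}$$
and (7) follows from Lipschitzness and $2\eta a-a^2\le\eta^2$.

Now let $x$ step on $\Phi$ and $y$ step on another such function, $\Phi'$, and put $\Psi=\Phi'-\Phi$. Apply (7) to $x$ with $w=y$, and to $y$ with $w=x^+$. Since $\Phi'(x^+)\le\Phi'(x)+\eta$,
$$\|x^+-y^+\|^2\le\|x-y\|^2+2\eta\big(\Psi(x)-\Psi(y)\big)+4\eta^2.\tag{9}$$

### A.1 Proof of Propositions 1 and 2

By Lemma 1(a), a proximal step on a common example does not increase distance, and a step on different examples adds at most $2\eta$. This proves Proposition 1.

For (3), sum (9) with $\Psi=0$ over the steps outside $J$, and (7) with $w=u_{j-1}$ over the steps $j\in J$. At a fresh step $t$, the example $z_{i_t}$ is independent of $(h_{t-1},u_{t-1})$, so taking expectations gives (4). For (5), sum (7) along the shadow with $w$ a minimizer of $R$. Then apply (2), noting that $u_{t-1}$ is $2\eta N_t$-stable at $i_t$. ∎

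### A.2 Proof of Proposition 3

Let $u$ be the shadow with $J=\emptyset$, and put $\Psi=\Phi-L_t$. In both cases $\mathbb E\Psi(v_{t-1})=0$. We claim that $\mathbb E\Psi(u_{t-1})\le2\eta$.

In case (a), this follows from (2), because $N_t\le1$. In case (b), draw an independent uniform $j\in[n]$ and exchange the labels $i_t$ and $j$ throughout the index sequence. Let $u'$ be the resulting shadow. At most one position before $t$ changes, so $\|u'_{t-1}-u_{t-1}\|\le2\eta$. Moreover, $(u'_{t-1},j)$ is distributed as $(u_{t-1},i_t)$. Hence
$$\mathbb E\hat R(u_{t-1})=\mathbb EL(u_{t-1},z_j)\le\mathbb EL_t(u_{t-1})+2\eta .$$

Inequality (9) now gives $\mathbb E\|u_t-v_t\|^2\le8\eta^2t$. By (3), $\|h_t-u_t\|\le2\eta\sqrt t$, and $2+\sqrt8<5$. ∎

## B Proofs from Section 4

### B.1 Proof of Theorem 1: Upper Bounds

We need a discrete form of a classical estimate for gradient flows [6].

**Lemma 2.** *Let $v_0\in\mathcal H$ and $v_j=\operatorname{prox}_{\eta\Phi}(v_{j-1})$. If $\Phi$ has slope $g$ at $x$, then it has a slope at $v_t$ of norm at most $\|g\|+\|v_0-x\|/(\eta t)$.*

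*Proof.* The vector $g_j=(v_{j-1}-v_j)/\eta$ is a slope at $v_j$. Its norm is nonincreasing in $j$, by nonexpansiveness. Also, $\Phi(v_{j-1})\ge\Phi(v_j)+\eta\|g_j\|^2$, so $\Phi(v_j)\ge\Phi(v_t)+(t-j)\eta\|g_t\|^2$ for $j\le t$. Summing (8) with $w=x$ gives
$$\eta^2t^2\|g_t\|^2\le\|v_0-x\|^2-\|v_t-x\|^2+2\eta t\big(\Phi(x)-\Phi(v_t)\big).$$
Since $\Phi(x)-\Phi(v_t)\le\|g\|\|v_t-x\|$, the right side is at most $\|v_0-x\|^2+\eta^2t^2\|g\|^2$. ∎

Write $h=h_{n+s}$. Since $\mathcal E\le2$, it suffices to prove a bound of $O(1/(\eta n)+\eta\rho(s))$.

**The bound $\eta s$.** We recall the last-iterate argument of Shamir and Zhang [15]. Let $e_t=\mathbb E\,\mathcal E(h_t)$, and let $\bar e_k$ be the mean of $e_{n-k},\dots,e_{n-1}$. All first-pass steps are fresh. Summing (7) against a risk minimizer gives $\bar e_n\le1/(2\eta n)+\eta/2$. Summing its last $k$ instances against $h_{n-k}$ gives $e_{n-k}\ge\bar e_k-\eta/2$, and therefore $\bar e_{k-1}\le\bar e_k+\eta/(2(k-1))$. Thus $e_{n-1}=O(1/(\eta n)+\eta\ln n)$. Each further step adds at most $\eta$, so
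$$\mathbb E\,\mathcal E(h)=O\big(1/(\eta n)+\eta\ln n+\eta s\big).$$

**The bound $\eta\sqrt n$.** Let $v$ be the deterministic point reached by $n+s$ proximal steps on $R$ from $h_0$. By Lemma 2, with $x$ a minimizer, $R$ has a slope at $v$ of norm at most $1/(\eta n)$. Together with Proposition 3(a), this gives
$$\|h-v\|_{L^2}\le8\eta\sqrt n,\qquad \mathcal E(v)\le\frac2{\eta n},\qquad R(x)\ge R(v)-\frac{\|x-v\|}{\eta n}\quad(x\in\mathcal H).\tag{10}$$
Hence $\mathbb E\,\mathcal E(h)\le2/(\eta n)+8\eta\sqrt n$.

These two bounds cover single shuffle, and reshuffling with $s\le\sqrt n$.

**Reshuffling with $s\ge\sqrt n$.** Put
$$c=\frac{\sqrt n}s+\frac1{\eta n},\qquad r=\max\{s,cn\}.$$
We will show that
$$\mathbb ER(h)-R(v)\le O(\eta\sqrt r).\tag{11}$$
This suffices. Indeed, $\eta\sqrt r\le\eta\sqrt s+\eta n^{3/4}/\sqrt s+\sqrt\eta$. The first two terms are each at most $\eta\rho(s)$. Since $\rho(s)\ge n^{3/8}$, the third satisfies
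$$\sqrt\eta=(\eta n^{1/3})^{3/4}\big(1/(\eta n)\big)^{1/4}\le\eta\rho(s)+1/(\eta n).$$
If $r>n$, then (10) implies (11), so assume $r\le n$.

*Step 1: $h$ is near a point with small empirical slope.* Let $v''$ result from $n$ proximal steps on $\hat R$ from $h_0$. Let $v'$ result from $s$ such steps from $h_n$. Proposition 3(b), applied conditionally to each pass, gives $\|h_n-v''\|_{L^2}\le5\eta\sqrt n$ and $\|h-v'\|_{L^2}\le5\eta\sqrt s$. By Lemma 2, $\hat R$ has a slope at $v''$ of norm at most $1/(\eta n)$. A second application, with $x=v''$, gives a slope $g'$ at $v'$ with $\|g'\|_{L^2}\le5c$.

*Step 2: a chain from $v$ to $h$.* Let $k^\star$ be the largest integer with $n4^{-k^\star}\ge r$. For $0\le k\le k^\star$, let $B_k$ contain the last $\lfloor n4^{-k}\rfloor$ indices of the first pass. Define
$$\lambda_k=\frac{|B_k|}n,\qquad \delta_k=2^{-k}\eta\sqrt n,\qquad \gamma_k=\frac{\delta_k}c,\qquad \omega=c\delta_0,\qquad \Phi_k=\frac1n\sum_{i\notin B_k}L(\cdot,z_i).$$
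These satisfy
$$4^{-k}/2\le\lambda_k\le4^{-k},\qquad \lambda_{k+1}\le\lambda_k/4,\qquad \eta\sqrt s\le\delta_k,\qquad \gamma_k\le\eta n,\qquad \eta\le\omega.$$

Set $x_0=v$. For $k\ge1$, obtain $x_k$ by running SGD with its final $|B_{k-1}|+s$ steps replaced by proximal steps. By (3) and (10), $\|x_k-h\|_{L^2}\le8\delta_k$. Define
$$y_k=\operatorname{prox}_{\gamma_k\Phi_k}(x_k),\qquad \tilde y_k=\operatorname{prox}_{\gamma_k\hat R}(x_k),\qquad \Delta_k=\mathbb ER(y_k)-R(v).$$
Since $\Phi_0=0$, we have $y_0=v$ and $\Delta_0=0$.

Condition on $\theta$, and set $B_{-1}=[n]$. By Proposition 1, $x_k$ is $4\eta$-stable at every index in $B_{k-1}$. Replacing one example changes $\Phi_k$ or $\hat R$ by a $(2/n)$-Lipschitz function. By Lemma 1(a), $y_k$ and $\tilde y_k$ are therefore $6\eta$-stable at those indices.

*Step 3: the effect of removing $B_k$.* Lemma 1(c) and Step 1 give
$$\|x_k-\tilde y_k\|_{L^2}\le8\delta_k+5\eta\sqrt s+5c\gamma_k\le18\delta_k.\tag{12}$$
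Thus $\|\tilde y_k-v\|_{L^2}\le34\delta_0$, and (10) gives $\mathbb ER(\tilde y_k)\ge R(v)-34\omega$. Apply (6) with $x'=x=x_k$ and $\Psi=\hat R-\Phi_k$. This function involves only indices in $B_k$, so (2) yields
$$\mathbb E\|y_k-\tilde y_k\|^2\le\gamma_k\lambda_k\big(\mathbb ER(y_k)-\mathbb ER(\tilde y_k)+12\eta\big)\le\gamma_k\lambda_k(\Delta_k+46\omega).\tag{13}$$

*Step 4: consecutive points.* Let $k<k^\star$ and $x=(x_k+y_k)/2$. Since $\gamma_{k+1}=\gamma_k/2$, the slope characterization gives $y_k=\operatorname{prox}_{\gamma_{k+1}\Phi_k}(x)$. Write
$$x_{k+1}-x=\Big[(x_{k+1}-x_k)+\tfrac12(x_k-\tilde y_k)\Big]+\tfrac12(\tilde y_k-y_k).$$
The bracket has $L^2$ norm at most $12\delta_k+9\delta_k=21\delta_k$. Let $\Psi=\Phi_{k+1}-\Phi_k$. By Lemma 1(b) and (13),
$$\mathbb E\big[\Psi(y_{k+1})-\Psi(y_k)\big]\le\frac{882\,\delta_k^2+\frac12\mathbb E\|y_k-\tilde y_k\|^2}{2\gamma_k}\le441c\delta_k+\frac{\lambda_k}4(\Delta_k+46\omega).$$

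Both $y_k$ and $y_{k+1}$ are $6\eta$-stable on $B_k\setminus B_{k+1}$. By (2), the left side is at least $(\lambda_k-\lambda_{k+1})(\Delta_{k+1}-\Delta_k-12\eta)$. The right side is nonnegative, $\lambda_k-\lambda_{k+1}\ge\frac34\lambda_k$, and $c\delta_k/\lambda_k\le2^{k+1}\omega$. Hence
$$\Delta_{k+1}\le\tfrac43\Delta_k+1204\cdot2^k\omega .$$
By induction, $\Delta_k\le1806\cdot2^k\omega$.

*Step 5: the end of the chain.* Since $\gamma_k\lambda_k2^k\omega\le\delta_k^2$, inequalities (12) and (13) give $\|h-y_k\|_{L^2}=O(\delta_k)$. At $k=k^\star$, we have $\delta_k\le2\eta\sqrt r$ and $2^k\omega\le\eta cn/\sqrt r\le\eta\sqrt r$. Therefore
$$\mathbb ER(h)-R(v)\le\Delta_{k^\star}+\|h-y_{k^\star}\|_{L^2}\le O(\eta\sqrt r),$$
which is (11). ∎

### B.2 Tools for the Lower Bounds

First, take $\mathcal H=[-1,1]$, $h_0=0$ and $L(h,z)=-ah$, with $a=\min\{1,1/(2\eta T)\}$. All iterates are at most $1/2$. For every sampler, this problem gives
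$$\mathcal E(h_T),\ \mathcal E(\bar h)\ \ge\ \tfrac14\min\{1,1/(\eta T)\}.\tag{14}$$

Our other constructions choose subgradients using the history of examples. The following lemma removes this dependence. It is a high-dimensional version of the oracle reductions in [10, 16]. For a sequence of examples $\sigma$, let $\sigma z$ denote its extension by $z$.

**Lemma 3.** *Let $\mathbb D$ be uniform on a finite set $\mathcal Z$. Let $\ell(\cdot,z)\ge0$ be convex and $6$-Lipschitz, with $\ell(0,z)=0$. Suppose that points $w_\sigma$, indexed by all sequences of at most $T$ examples, satisfy*
$$w_\emptyset=0,\qquad w_\sigma-w_{\sigma z}\in\partial\ell(w_\sigma,z),\qquad \|w_\sigma\|\le9/\eta .$$
*Let $w_t$ correspond to the first $t$ examples processed, and let $\bar w=\frac1T\sum_{t=1}^Tw_t$. There is a problem with distribution $\mathbb D$ on which, for every $S$ and $\theta$,*
$$\mathcal E(h_T)\ge\tfrac\eta{100}\mathbb E_z\ell(w_T,z),\qquad \mathcal E(\bar h)\ge\tfrac\eta{100}\mathbb E_z\ell(\bar w,z).$$

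*Proof.* Put $f(x,z)=\frac\eta{100}\ell(10x/\eta,z)$, $x_\sigma=\eta w_\sigma/10$ and $g_{\sigma z}=(w_\sigma-w_{\sigma z})/10\in\partial f(x_\sigma,z)$. Add a coordinate $y(\sigma)$, with basis vector $\mathbf e_\sigma$, for each sequence. Define
$$L((x,y),z)=\max\Big\{f(x,z),\ \max_{|\sigma|<T}\Big[f(x_\sigma,z)+\langle g_{\sigma z},x-x_\sigma\rangle+\frac{y(\sigma)-y(\sigma z)}{10}\Big]\Big\}.$$
This loss is convex and $1$-Lipschitz. Let $h_\sigma=(x_\sigma,\eta\mathbf e_\sigma/10)$, and let $\mathcal H$ be the unit ball around $h_0=h_\emptyset$. It contains the origin and every $h_\sigma$.

At $h_\sigma$, the piece indexed by $\sigma$ equals $f(x_\sigma,z)+\eta/100$. By convexity, all other pieces are at most $f(x_\sigma,z)$. So $L$ is differentiable there, and SGD moves to $h_{\sigma z}$. Finally, $L\ge f\ge0$ and $L$ vanishes at the origin, so the minimum risk is zero. ∎

### B.3 Proof of Theorem 1: Lower Bounds

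By (14), we need only obtain $\Omega(\eta\rho(s))$. We may assume that $n$ exceeds a universal constant, since otherwise (14) is already $\Omega(1)$.

We use Lemma 3 with $\mathcal Z=[n^2]$. Its norm condition is automatic here. The origin minimizes each $\ell(\cdot,z)$, so $\|w_{\sigma z}\|^2\le\|w_\sigma\|^2+36$, and $6\sqrt{2n}\le9/\eta$. We may therefore specify subgradients along the histories of interest, and continue arbitrarily whenever a prescription is invalid.

With probability at least $1/2$, the training examples are distinct, and we condition on this event. A test example lies outside the training set with probability at least $1/2$.

For each $A\subseteq\mathcal Z$, introduce a block of $p$ coordinates and a separate scalar $b_A$. Let $a_A$ be the sum of the block divided by $\sqrt p$. Let
$$\Gamma(w)=\max\{0,\max_j(-w_j)\},$$
where $j$ ranges over block coordinates. While these coordinates are nonnegative, a subgradient step on $\Gamma$ can raise any zero coordinate to $1$. Thus $p$ steps can *load* a block, giving $a_A=\sqrt p$. This device, and penalties that vanish on the observed examples, come from [2, 4, 14, 16].

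Every term below is nonnegative. When a term vanishes we use its zero subgradient, except when loading. Write $(x)_+=\max\{x,0\}$.

**Construction 1: the rate $\sqrt s$.** This is the mechanism of [16]. Take $p=s$ and
$$\ell(w,z)=\Gamma(w)+\max_{A\not\ni z}(a_A)_+ .$$
Stay at zero during the first pass, then load the block indexed by the training set. The second term vanishes on all training examples, and $\mathbb E_z\ell(w_T,z)\ge\sqrt s/2$. This covers single shuffle with $s>n/2$, and reshuffling with $s\ge n^{3/4}$.

**Construction 2: linear onset.** Take $p=\lfloor n/4\rfloor\ge n/5$, $\mu=\min\{1,\sqrt p/(4s)\}$ and $\nu\in(0,1]$. Let
$$\ell(w,z)=\Gamma(w)+\mu\max_{A\ni z}(a_A-b_A)_++\nu\max_{A\not\ni z}(b_A)_+ .$$
Let $A$ now be the set of the first $\lceil n/2\rceil$ examples. Load its block during the next $p$ steps, then wait until the pass ends. This is valid because the remaining first-pass examples lie outside $A$.

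In the second pass, each example in $A$ lowers $a_A$ by $\mu$ and raises $b_A$ by $\mu$. Each other example lowers $b_A$ by at most $\nu$. Throughout, $a_A-b_A\ge\sqrt p-2\mu s>0$, and the block stays nonnegative.

- For single shuffle with $s\le n/2$, all $s$ examples lie in $A$. With $\nu=1$, we get $\mathbb E_z\ell(w_T,z)\ge\mu s/2=\Omega(\min\{s,\sqrt n\})$.
- For reshuffling with $s\le\sqrt n$, we have $\mu\ge1/9$. The number of examples from $A$ has mean at least $s/2$ and is at most $s$, so it is at least $s/4$ with probability at least $1/3$. With $\nu=\mu/8$, this event gives $b_A\ge\mu s/8$, and hence $\mathbb E_z\ell(w_T,z)=\Omega(s)$.

**Construction 3: reshuffling with $\sqrt n\le s\le n^{3/4}$.** Here $b_A$ serves as a clock that releases a second, smaller block shortly before step $n+s$. Keep $p$ and $\mu=\sqrt p/(4s)\le1/8$, and set
$$r=\lfloor\mu n/64\rfloor,\qquad \phi=\lceil n/2\rceil/n,\qquad \Lambda=\mu\phi s+\sqrt r/2,\qquad \tau=\lceil2\sqrt r/\mu\rceil .$$
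Then $r\le p/100$, $r=\Theta(n^{3/2}/s)=\Omega(n^{3/4})$, and $\mu\sqrt s\le n^{1/4}$. For large $n$, it follows that
$$\tau\le s,\qquad \Lambda\ge\sqrt r+2,\qquad 2\mu\sqrt s\le\sqrt r/16 .$$

For each $B\subseteq\mathcal Z$, add a block of $r$ coordinates, with sum $\sqrt r\,a'_B$, and a scalar $b'_B$. Include the new blocks in $\Gamma$, and let
$$\ell(w,z)=\Gamma(w)+\mu\max_{A\ni z}(a_A-b_A)_++\max_{A,B}(b_A+a'_B-b'_B-\Lambda)_++\max_{B\not\ni z}(b'_B)_+ .$$
Its Lipschitz constant is at most $2+\sqrt2+\sqrt3<6$.

Load $A$ as before. Let $B$ be the set of the first $n-r$ examples, and load its block in the last $r$ steps of the first pass. The third term stays zero during this pass, because $\Lambda>\sqrt r$.

During the second pass, let $X$, $I$ and $Y$ count the steps so far at which the second, third and fourth terms, respectively, were positive. As long as $I\le\sqrt r/2$, subgradient steps give
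$$a_A=\sqrt p-\mu X,\qquad b_A=\mu X-I,\qquad a'_B=\sqrt r-I,\qquad b'_B=I-Y,$$
and the third term equals $G_+$, where
$$G=\mu(X-\phi s)+\sqrt r/2-3I+Y.\tag{15}$$

We verify this description by induction. First, $b'_B$ is a nonnegative integer, since it decreases only when positive. Next, $b_A$ decreases only when $G>0$, which forces $b_A>\Lambda-\sqrt r\ge2$. So $b_A\ge0$. Also, $a'_B-b'_B\ge\sqrt r-2I\ge0$. The pair $(A,B)$ therefore attains the maximum in the third term. Both blocks remain nonnegative, and $a_A>b_A$, so $X$ simply counts examples from $A$.

Write $X_t$ for that count after $t$ steps, and consider three events:

1. $|X_s-\phi s|\le2\sqrt s$.
2. $X_{s-\tau}\le\phi(s-\tau)+2\sqrt s$.
3. At most $\sqrt r/8$ of the last $\tau$ examples lie outside $B$.

Each $X_t$ is hypergeometric with variance at most $s/4$. By Chebyshev's inequality, each of the first two events fails with probability at most $1/16$. The count in the third has mean $\tau r/n\le3\sqrt r/64$, so that event fails with probability at most $3/8$. All three hold with probability at least $1/2$. Assume that they do.

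During the first $s-\tau$ steps, $G\le-\sqrt r+\sqrt r/16+\sqrt r/2<0$, so $I=Y=0$. Hence $Y\le\sqrt r/8$ throughout. By (15), $I$ increases only when $3I<11\sqrt r/16$. For large $n$, the condition $I\le\sqrt r/2$ therefore persists.

Further, $G\le1$ always. Since $A\subseteq B$, the second and fourth terms together add at most $1$ to $G$ per step, while the third subtracts $3$ whenever $G>0$. At the final step, (15) thus gives $3I\ge7\sqrt r/16+Y-1$. Consequently,
$$b'_B=I-Y\ge\frac{7\sqrt r/16-2Y-1}3\ge\frac{\sqrt r}{16}-\frac13 .$$
So $\mathbb E_z\ell(w_T,z)\ge b'_B/2=\Omega(n^{3/4}/\sqrt s)$ with constant probability. In each construction, Lemma 3 and $\mathcal E\ge0$ complete the proof. ∎

### B.4 Proof of Theorem 2

Let $\alpha=n/(n+1)$ and $\pi=e^{-K}/2$. Draw independent bits $\xi_t$ with $\Pr\{\xi_t=1\}=\pi\alpha^{-(t-1)}\le1/2$. Let $J$ contain the fresh steps with $\xi_t=1$, and put $D_t=R(h_{t-1})-R(u_{t-1})$.

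Let $\mathbb E'$ refer to the same experiment, with the same bit probabilities, on $n+1$ examples. There, step $t$ is fresh with probability $\alpha^{t-1}$. Given this event and $i_t$, the earlier indices are independent and uniform on the other $n$ examples. Hence
$$\mathbb E'\big[\mathbf 1\{t\in J\}D_t\big]=\pi\,\mathbb E D_t .$$
Applying (4) to the larger experiment gives $\frac1T\sum_t\mathbb ED_t\le4\eta e^K$.

In the original experiment, the event $\xi_t=0$ implies $t\notin J$, has probability at least $1/2$, and is independent of $u_{t-1}$. Also, $\mathbb EN_t=(t-1)/n$. Therefore (5) gives
$$\frac1T\sum_t\mathbb E\,\mathcal E(u_{t-1})\le\frac1{\eta T}+\eta+2\eta K .$$
By convexity and Lipschitzness,
$$\mathcal E(\bar h)\le\eta+\frac1T\sum_t\mathcal E(h_{t-1}).\tag{16}$$
Adding these bounds and using $1+K\le e^K$ proves the theorem. ∎

Taking $J=\emptyset$ in (3) and (5) also recovers the bound of [4]:
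$$\mathbb E\,\mathcal E(\bar h)=O\big(1/(\eta T)+\eta\sqrt T+\eta K\big).\tag{17}$$

### B.5 Proof of Theorem 3 and Corollary 1

**Change of measure.** Let $t_0=T-\tau$. Let $U$ be the number of indices absent from the first $t_0$ steps, and let $V$ count the later steps that use one of them. Under $\mathbb P$,
$$\mathbb E[2^V\mid U]=(1+U/n)^\tau\le x^U,\qquad x=e^{\tau/n}.$$
Expanding $x^U$ over sets of absent indices gives
$$\mathbb E x^U=\sum_{A\subseteq[n]}(x-1)^{|A|}\Big(1-\frac{|A|}n\Big)^{t_0}\le\big(1+xe^{-t_0/n}\big)^n\le\exp\big(ne^{(2\tau-T)/n}\big).$$
By (1), every admissible posterior has $\mathbb E_{\mathbb Q}V\le\frac32(\kappa+ne^{(2\tau-T)/n})$. Since also $V\le\tau$, Markov's inequality gives $\mathbb Q\{V\le M\}\ge1/2$.

**The problem.** Take $\mathcal Z=[2n]$, with scalar coordinates $a_B,b_B$ for each $B\subseteq\mathcal Z$. Set $\mu=\max\{\eta/8,2/\sqrt\tau\}\le1/8$ and $\nu=\min\{1,\mu\tau/(4M)\}$. Define
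$$\ell(w,z)=\max_B(|a_B|-\mu b_B)_++\nu\max_{B\not\ni z}(b_B)_+ .$$

Stay at zero for $t_0$ steps, and let $B$ be the set of examples seen. Only $(a,b)=(a_B,b_B)$ will move. At step $t_0+1$, use the subgradient $(-1/2,-\mu/2)$, which gives $(a,b)=(1/2,\mu/2)$. Each later step combines two effects:

- If $b<1/(2\mu)$, the first term flips the sign of $a$ and adds $\mu$ to $b$.
- If $z\notin B$ and $b>0$, the second term subtracts $\nu$ from $b$.

Otherwise the respective term vanishes, and we use its zero subgradient. On every history, $|a|\le1/2$ and $-1\le b\le1/(2\mu)+\mu$. So Lemma 3 applies.

Suppose $V\le M$, and let $F$ count the occurrences of the first effect. The second occurs at most $M$ times, so $\mu F-\nu M\le1/(2\mu)+\mu$. Hence $F\le3\tau/8+1$. At most $F+1\le\tau/2$ of the last $\tau$ iterates have $b<1/(2\mu)$. The average of $b$ over all $T$ iterates is therefore at least
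$$\frac\tau{2T}\Big(\frac1{2\mu}-1\Big)\ge\frac\tau{8\mu T}.$$
Since $|B|\le n$, we obtain
$$\mathbb E_z\ell(\bar w,z)\ge\frac{\nu\tau}{16\mu T}=\frac\tau{16T}\min\Big\{\frac8\eta,\ \frac{\sqrt\tau}2,\ \frac\tau{4M}\Big\}.$$
Lemma 3 now proves Theorem 3.

For Corollary 1(a), the upper bound follows from Theorem 2 and $\mathcal E\le2$. For the lower bound, take $\kappa=0$ and $\tau=n$. Then $\tau/M\ge e^{K-2}/3$ and $\sqrt\tau\ge e^K$. Combine this with (14). For (b), take $\kappa=0$ and $\tau=\lceil\epsilon T/8\rceil$. Then
$$\tau/M=\Omega_\epsilon\big(Ke^{(1-\epsilon/4)K}\big)=\Omega_\epsilon(\sqrt T),$$
because $(1-\epsilon/4)(\frac12+\epsilon)\ge\frac12$. ∎

## C Proofs from Section 5

### C.1 Proof of Theorem 4

The sampler is independent of $S$. Let $J$ be the set of multiples of $q$ in $[T]$. It has at most $m$ elements, all fresh, and $2\le q\le3T/(2m)$.

Put $d_t=\mathbb E[R(h_{t-1})-R(u_{t-1})]$. Then $d_1=0$ and $|d_{t+1}-d_t|\le2\eta$. The sum of $d_t$ over the $q$ steps ending at $j\in J$ is at most $qd_j+\eta q^2$. Fewer than $q$ steps remain, and each has $d_t\le2\eta T$. By (4), $\sum_td_t\le5\eta qT$.

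If $t\in J$, then $t-1\notin J$ and $\mathcal E(u_{t-1})\le\mathcal E(u_{t-2})+\eta$. The pool always has at least $n/2$ indices, so $\mathbb EN_t\le2(t-1)/n$. Thus (5) gives
$$\frac1T\sum_t\mathbb E\,\mathcal E(u_{t-1})\le\frac1{\eta T}+\frac{3\eta}2+4\eta K .$$
Using (16) and $1\le K\le T/(2m)$,
$$\mathbb E\,\mathcal E(\bar h)\le\frac1{\eta T}+\eta\Big(5q+4K+\frac52\Big)\le\frac1{\eta T}+\frac{11\eta T}m .$$

For the divergence, factor $\mathbb Q(\theta)/\mathbb P(\theta)$ over the steps. The release steps contribute at most $n^m/m!\le(en/m)^m$. The others contribute at most $(1-m/n)^{-T}\le e^{2mK}$. Taking logarithms finishes the proof. ∎

### C.2 Proof of Theorem 5

For the lower bound, combine (14) with Theorem 3 at $\tau=n$, where $n/M=\Omega(\min\{e^K,1+n/\kappa\})$.

For the upper bound, recall that $\mathcal E\le2$. If the inner minimum in $X_\kappa$ is $e^K$ or $\sqrt n$, use uniform sampling with Theorem 2 or (17).

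Otherwise, $\kappa'=\min\{\kappa,n\}$ satisfies $\kappa'\ge ne^{-K}$ and $n/\kappa'\le1+n/\kappa$. Let $m=\lfloor\kappa'/(8K)\rfloor$. If $m=0$, then $K^2n/\kappa'\ge K\sqrt n$, and (17) again suffices. If $m\ge1$, then $m\ge\kappa'/(16K)$, so $\ln(en/m)\le1+K+\ln(16K)\le5K$. By Theorem 4, Algorithm 1 has divergence at most $7mK\le\kappa$ and excess risk at most $1/(\eta T)+176\,\eta K^2n/\kappa'$. ∎

## References

[1] N. Agarwal, R. Anil, T. Koren, K. Talwar, and C. Zhang. Stochastic optimization with laggard data pipelines. In *Neural Information Processing Systems*, 2020.

[2] I. Amir, T. Koren, and R. Livni. SGD generalizes better than GD (and regularization doesn't help). In *Conference on Learning Theory*, 2021.

[3] I. Amir, R. Livni, and N. Srebro. Thinking outside the ball: Optimal learning with gradient descent for generalized linear stochastic convex optimization. In *Neural Information Processing Systems*, 2022.

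[4] R. Bassily, V. Feldman, C. Guzmán, and K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. In *Neural Information Processing Systems*, 2020.

[5] O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

[6] H. Brézis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[7] M. Donsker and S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time. *Communications on Pure and Applied Mathematics*, 28(1):1–47, 1975.

[8] M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. In *International Conference on Machine Learning*, 2016.

[9] T. Koren, R. Livni, Y. Mansour, and U. Sherman. Benign underfitting of stochastic gradient descent. In *Neural Information Processing Systems*, 2022.

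[10] R. Livni. The sample complexity of gradient descent in stochastic convex optimization. In *Neural Information Processing Systems*, 2024.

[11] B. London. A PAC-Bayesian analysis of randomized learning with application to stochastic gradient descent. In *Neural Information Processing Systems*, 2017.

[12] D. Nagaraj, P. Jain, and P. Netrapalli. SGD without replacement: Sharper rates for general smooth convex functions. In *International Conference on Machine Learning*, 2019.

[13] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[14] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. *Journal of Machine Learning Research*, 11:2635–2670, 2010.

[15] O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In *International Conference on Machine Learning*, 2013.

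[16] S. Vansover-Hager, T. Koren, and R. Livni. Rapid overfitting of multi-pass SGD in stochastic convex optimization. In *International Conference on Machine Learning*, 2025. arXiv:2505.08306.
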